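\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\EL}{\mathsf{EL}}
\newcommand{\Attr}{\mathsf{Attr}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\Spec}{\mathcal{S}}

\begin{document}

\title{Synthesis of Arbiters for Arbitrarily Many Identical Clients\\ with LTL and Mean-Payoff Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An arbiter serves $n$ identical clients and may grant at most $k$ of them at a time. The signals of each client must satisfy an LTL formula and a multi-dimensional mean-payoff objective. The clients share no signal, and the arbiter observes everything and may use infinite memory. We study the least sufficient number $k(n)$ of simultaneous grants as a function of $n$.
We first show that it is undecidable whether $k(n)=1$ for all $n$, even for safety formulas with one weight. Our main result is that the order of growth can nevertheless be decided: $k(n)$ is either bounded or at least linear, and telling which is 2ExpTime-complete, as is LTL synthesis for a single client. In the bounded case, a bounded number of grants is achieved by copies of one local controller, independent of $n$, that are connected to a queue.
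Finally, we compute the set of mean-payoff thresholds for which $k(n)$ is bounded. It determines the limit of the optimal payoff per client when the number of grants is sublinear and at least a computable constant.
\end{abstract}

\section{Introduction}

Bohy, Bruy\`ere, Filiot and Raskin~\cite{BBFR} showed how to synthesize a controller that satisfies an \LTL{} formula and meets thresholds on the long-run averages of weighted signals. Their running example, like many in the synthesis literature, is an arbiter. Each number of clients is a separate instance, and their running time grows from $0.02$ seconds for two clients to one hour for six.

A designer, however, writes the specification of \emph{one} client and wants to know whether it scales. Can every number of clients be served under mutual exclusion? If not, how many copies of the resource are needed? Which mean-payoff can be promised to each member of a large population? Solving instances one by one answers none of these questions. We address them through the least number $k(n)$ of simultaneous grants with which $n$ clients can be served.

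\begin{example}\label{ex}
A client has a request signal $r$ and a grant signal $g$. As in~\cite{BBFR}, consider $\Box(r\to\mathsf X(\mathit{wait}\,\mathsf U\,g))$ with weight $-1$ on $\mathit{wait}$. For the threshold $-1$, round-robin shows that $k(n)=1$. For the threshold $-1+\delta$, a client that always requests must be granted in a fraction $\delta$ of the rounds, so $k(n)\ge\delta n$.

Constants other than $1$ occur too. Let the first input of a client select one of two kinds. A \emph{burst} client must be granted infinitely often, each time for exactly two consecutive rounds. A \emph{flag} client must satisfy $\Box\Diamond r\to\Box\Diamond(r\wedge\mathsf X g)$. One resource serves any number of clients of the same kind. It cannot serve one client of each kind, because the flag client may request exactly when a burst begins. Hence $k(n)=2$ for all $n\ge2$.
\end{example}

\paragraph{{\bf Contributions}}
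The model is defined in Section~\ref{sec:problem}. The clients have the same specification and interact only through the bound on simultaneous grants. The arbiter is centralized and has unrestricted memory.

In Section~\ref{sec:undec}, we prove that it is undecidable whether $k(n)=1$ for all $n$. Thus there is no computable cutoff on the number of clients. The proof shows that mutual exclusion alone lets the clients simulate a counter machine.

Section~\ref{sec:main} contains the main theorem: $k(n)$ is either bounded or $\Omega(n)$, and deciding which is 2ExpTime-complete. In particular, no specification needs $\Theta(\log n)$ or $\Theta(\sqrt n)$ resources. The proof also gives a normal form. If centralized arbiters can manage with $o(n)$ resources, then a constant number suffices for the following modular design. Every client has its own copy of one local controller, which sometimes bids for a lease of fixed length on a resource, and a queue accepts one bid per round. Our algorithm works on the game of a single client. It returns either this local controller or a strategy by which the environment forces a linear load.

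In Section~\ref{sec:pareto}, we compute in 2ExpTime all the thresholds for which $k(n)$ is bounded. We deduce the limit of the optimal payoff per client, for sublinear numbers of resources above a computable constant, when one dimension is summed over the clients as in the benchmark of~\cite{BBFR}.

\paragraph{{\bf Related works}}
Jacobs and Bloem~\cite{JB} introduced parameterized synthesis of arbiters on token rings. Their problem is undecidable because each process has only local information, and a single-index fragment is decidable for that architecture~\cite{BJK}. We fix no architecture, and our undecidability result holds with perfect information. In population control~\cite{BDGGG,CFO,GMT}, the controller broadcasts one action to all agents, whereas ours acts on each client separately under a budget. Alur and Weiss~\cite{AW} use automata to schedule a given set of components on a shared resource. To our knowledge, the growth of $k(n)$ for \LTL{} specifications has not been classified in the literature.

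We reuse several known ideas. Restarting a lossy simulation until no more losses occur comes from~\cite{EFM,Mayr}. Our recursion on priorities follows Zielonka~\cite{Zie}, and phases of growing length combine parity with mean-payoff as in~\cite{CHJ}. Several dimensions are treated by Blackwell's argument~\cite{Bla} and the hyperplane technique of Chatterjee and Velner~\cite{CV}. Putting a price on the resource is Whittle's relaxation~\cite{Whi}, and the queue is a latest appearance record~\cite{GH}. Pareto curves of a single multi-dimensional mean-payoff game are computed in~\cite{BR}.

\section{Problem statement}\label{sec:problem}

\subsection{Preliminaries}

\paragraph{Formulas and weights --}
Let $P=I\uplus O$ be a finite set of input and output signals. \LTL{} formulas over $P$ have their usual meaning on words $u\in(2^P)^\omega$. A weight function $w$ maps the literals over $P$ to $\mathbb Z^m$, with $m\ge1$. The weight of a letter is the sum of the weights of the literals that it satisfies. We write $\EL(u(t))$ for the total weight of the first $t$ letters of $u$, and $\MP(u)=\liminf_t\frac1t\EL(u(t))$. Limits and inequalities on vectors are componentwise, and subscripts denote components. Numbers are given in binary.

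\paragraph{Known results --}
We use the following facts.
\begin{itemize}
\item An \LTL{} formula can be translated in doubly exponential time into a deterministic parity automaton with doubly exponentially many states and exponentially many priorities (see~\cite{BBFR}). \LTL{} realizability is 2ExpTime-complete~\cite{PR,Ros}.
\item The states of a finite game with real weights split into two regions. In one, the maximizer has a memoryless strategy that stays in the region and allows only cycles of weight $\ge0$. In the other, the minimizer has one that stays in the region and allows only cycles of weight $<0$~\cite{EM}. For integer weights, the regions and strategies are computable in pseudo-polynomial time~\cite{ZP}.
\item Halting of two-counter machines from empty counters is undecidable~\cite{Min}.
\end{itemize}

\subsection{Synthesis for $n$ clients}

\paragraph{Arbiters --}
A \emph{client specification} is a triple $\Spec=(\phi,w,\nu)$, where $\phi$ is an \LTL{} formula, $w$ is a weight function and $\nu\in\mathbb Q^m$. One output $g\in O$ is distinguished as the grant signal. Each of the $n$ clients has a private copy of $P$. In every round, Player~$O$ sets the outputs of all clients, and then Player~$I$ sets their inputs. Both players see the whole history. An outcome is a tuple $(u^1,\dots,u^n)$ of words over $2^P$.

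An \emph{$(n,k)$-arbiter} is a strategy of Player~$O$ that sets $g$ for at most $k$ clients in each round. It \emph{realizes} $\Spec$ if every outcome satisfies $u^j\models\phi$ and $\MP(u^j)\ge\nu$ for all $j$. Let $k(n)$ be the least $k\ge1$ for which some $(n,k)$-arbiter realizes $\Spec$. Thus $k(n)\le n$ if $\Spec$ is realizable for one client, and $k(n)=\infty$ otherwise. We say that $\Spec$ has \emph{no weights} if $w=0$ and $\nu=0$.

\paragraph{Decision problems --}
Given $\Spec$, the \emph{mutual exclusion problem} asks whether $k(n)=1$ for all $n$. The \emph{boundedness problem} asks whether $\sup_nk(n)<\infty$.

\section{Undecidability of the mutual exclusion problem}\label{sec:undec}

\begin{theorem}\label{thm:undec}
The mutual exclusion problem is undecidable, for arbitrary and for finite-memory arbiters. This holds already
\begin{enumerate}
\item with no weights, for formulas $\psi\wedge\Diamond\Box\ok$ where $\psi$ is a safety formula and $\ok$ is a signal;
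\item for safety formulas with $m=1$, literal weights in $\{0,-1\}$ and $\nu=0$.
\end{enumerate}
\end{theorem}

Fix a machine $\mathcal M$ with counters $x_1,x_2$. One client, the leader, will run the program of $\mathcal M$, and other clients will be the units of its counters. The leader cannot send them any signal. Instead, it \emph{protects} their legal moves by occupying the resource at the right times. Illegal moves are unprotected, and the arbiter answers them by removing a client for good.

\paragraph{Places and moves --}
There are four \emph{counters} $x_1,x_2,y,z$, where $z$ is a budget and $y$ collects spent units. The \emph{places} are the counters and two more symbols $s$ and $\bot$. For each counter $x$ and bit $b$, we have the following \emph{moves}:
\[
\begin{array}{lll}
\mathsf{keep}(x):x\to x,\qquad&\mathsf{pick}(x):x\to s,\qquad&\mathsf{put}(x):s\to x,\\
\mathsf{reset}(x):x\to z,&\mathsf{side}(b):s\to s,&\mathsf{enter}:\bot\to z,\\
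\mathsf{alarm}:s\to\text{waiting}.
\end{array}
\]
Let $K$ be the set of the four $\mathsf{keep}$ moves.

\paragraph{Control graph --}
The leader follows a finite graph whose edges are labeled by sets of moves. Its basic block $\mathsf{transfer}(x,x')$ begins with an edge labeled $K\cup\{\mathsf{pick}(x)\}$ that leads to a \emph{check location}. There Player~$O$ has three options.
\begin{itemize}
\item \emph{Split.} Player~$I$ chooses $b$, and the leader takes a self-loop labeled $K\cup\{\mathsf{side}(b)\}$.
\item \emph{Go.} The leader leaves the block by an edge labeled $K\cup\{\mathsf{put}(x')\}$.
\item \emph{Quit.} The leader leaves the graph by an edge labeled $\{\mathsf{alarm}\}$.
\end{itemize}
From the initial location, an edge labeled $\{\mathsf{enter}\}$ leads to the first instruction of $\mathcal M$. Every instruction begins with $\mathsf{transfer}(z,y)$ and continues as follows.
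\begin{itemize}
\item An increment of $x$ is $\mathsf{transfer}(z,x)$.
\item At a test of $x$, Player~$I$ chooses between $\mathsf{transfer}(x,y)$, for the decrementing branch, and an edge labeled $K\setminus\{\mathsf{keep}(x)\}$, for the zero branch.
\item The halting instruction is an edge back to the first instruction, labeled by the four $\mathsf{reset}$ moves.
\end{itemize}

\paragraph{The client --}
A client is \emph{waiting}, a \emph{leader} at some location, a \emph{token} at some place, or \emph{retired}. Initially it is waiting. Time is cut into \emph{frames}. A frame has one choice round, followed by one round for each move, called the \emph{slot} of that move.

In the choice round, the outputs and then the inputs of a client encode the following choices. Every valuation is read as some available choice.
\begin{itemize}
\item For a waiting client, Player~$O$ decides whether to promote it.
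\item For a leader, the players select an edge as described above.
\item For a token, Player~$O$ chooses a color in $\{0,1\}$. Player~$I$ then \emph{announces} either nothing or a move starting from the token's place. The move $\mathsf{side}(b)$ is available only if the color is $b$.
\end{itemize}
A leader must be granted in the choice round and in the slot of every move in the label of its edge. No other grant is required.

At the end of the frame, a promoted client becomes a leader at the initial location. A leader follows its edge, and becomes a token at $\bot$ if it quits. A token that announced nothing goes to $\bot$. A token that announced a move retires forever if it was granted in the slot of that move, and executes the move otherwise. A \emph{session} is a maximal period during which one client is a leader.

These rules form a finite deterministic safety automaton. Writing its state on additional outputs, we express them by a safety formula $\psi$. We also let $\psi$ require that the output $\ok$ holds exactly when the client is a token or is retired. The first specification is $\psi\wedge\Diamond\Box\ok$. The second is $\psi$ with $w(\neg\ok)=-1$, all other weights $0$, and $\nu=0$.

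\begin{proof}[of Theorem~\ref{thm:undec}]
We show that, for both specifications, $k(n)=1$ for all $n$ iff $\mathcal M$ does not halt.

Suppose that $\mathcal M$ does not halt, and fix $n$. The following arbiter has finite memory. When there is no leader, it promotes one waiting client, if any. It gives the leader the required grants. At a check location, it quits if there is no token at $s$, and goes if there is exactly one. Otherwise it splits, and uses both colors on the tokens at $s$. Call an announced move \emph{illegal} if there is no leader or if the move is not in the label of the leader's edge. The slot of an illegal move is unoccupied, and the arbiter uses it to retire one token that announced this move. Hence illegal moves occur in at most $n$ frames. We consider the play after the last such frame.

Assume that some session never ends. After its first edge, the number of tokens outside $\bot$ cannot increase, so it is eventually constant. From then on there is no split, since a split sends the tokens of one color from $s$ to $\bot$. Each transfer therefore moves exactly one token, and a zero branch is taken only when the tested counter is empty. Every instruction consumes a token of $z$, so the halting instruction is reached. It moves all tokens outside $\bot$ to $z$. What follows is a faithful simulation of $\mathcal M$ from empty counters. For the same reason it reaches the halting instruction, a contradiction.

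So every session ends. It ends when $s$ is empty, hence without an alarm. The number of clients with $\neg\ok$ thus decreases with each session, until it is $0$ forever. Both specifications are satisfied.

Suppose now that $\mathcal M$ halts. Let $h$ be the number of tokens that a faithful simulation takes from $z$, and let $n=h+1$. Consider an $(n,1)$-arbiter that ensures $\psi$. It never has two leaders, because of the choice round. Player~$I$ announces only legal moves. Their slots are occupied by the leader, so no client retires, and all tokens are at $\bot$ whenever a session begins.

If the other $h$ clients are all tokens when a session begins, Player~$I$ lets them enter and repeats the faithful simulation as long as the session lasts. He picks exactly one token in each transfer. He answers a split with the color of that token, and a quit with its alarm. In all other frames he announces nothing.

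Whenever a leader quits, either another client already has $\neg\ok$ or an alarm creates one. So in every round some client has $\neg\ok$. Hence some client has $\neg\ok$ in at least $t/n$ of the first $t$ rounds, for infinitely many $t$. This client violates both specifications.
\qed\end{proof}

\section{Computational complexity of the boundedness problem}\label{sec:main}

We now turn to the main result. Its second item is stronger than a lower bound on $k(n)$: it still applies when the first threshold is only required on average over the clients.

\begin{theorem}\label{thm:main}
For every client specification $\Spec=(\phi,w,\nu)$, exactly one of the following holds.
\begin{enumerate}
\item[(a)] For all $n$, we have $k(n)\le k_0$. This bound is achieved by a queue together with $n$ copies of one local controller, which does not depend on $n$ and may use infinite memory.
\item[(b)] There is $c\ge1$ with the following property. For all $n,k\ge1$, every $(n,k)$-arbiter that ensures $\phi$ and the thresholds $\nu_2,\dots,\nu_m$ for each client has an outcome with
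\[
\limsup_{t\to\infty}\ \frac1t\sum_{j=1}^n\EL_1(u^j(t))\ \le\ \nu_1n-\frac nc+ck .
\]
In particular, $k(n)\ge n/c^2$ for all $n$.
\end{enumerate}
Here $k_0$ is computable from $\phi$ and $P$ alone, and is at most doubly exponential in their size. The boundedness problem is 2ExpTime-complete.
\end{theorem}

The proof works on the game graph of one client. We define a kind of certificate for each player, and then show that one of them can always be found.

\subsection{Game graphs}

\paragraph{Arenas --}
An \emph{arena} $G$ has a finite set $Q$ of states. Each state $q$ has a priority in $\mathbb N$, a weight $w(q)\in\mathbb Z^m$ and its own non-empty finite set of \emph{actions}. Each action has a non-empty set of successor states, and is either \emph{free} or \emph{costly}. We write $d$ for the number of priorities and $W\ge1$ for a bound on the absolute values of the weights.

In a play with $n$ clients, each client occupies a state. In each round, Player~$O$ chooses an action for every client, and Player~$I$ then chooses the successors. The \emph{load} of the round is the number of clients with a costly action. The weight of a finite path is the sum of the weights of the states in which its rounds begin.

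An infinite path is \emph{correct} if its least recurring priority is even and its mean-payoff is non-negative in dimensions $2,\dots,m$. The \emph{total} of a play is $\limsup_t T_t/t$, where $T_t$ is the weight of the first $t$ rounds in dimension~$1$, summed over the clients. Neither notion changes when finitely many initial rounds are deleted.

The arena $G_\Spec$ is built from a deterministic parity automaton for $\phi$. A state consists of an automaton state and the last letter read. The initial state $q_0$ carries an arbitrary letter. The actions are the output valuations, costly if they contain $g$, and their successors are given by the input valuations. The weight of a state is the weight of its letter minus $\nu$, multiplied by a common denominator of $\nu$. This factor only affects the constant in~(b). An $(n,k)$-arbiter is the same as a strategy from $(q_0,\dots,q_0)$ that keeps the load at most $k$.

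\paragraph{Subarenas --}
We write $\Attr_O(Z)$ and $\Attr_I(Z)$ for the states from which the respective player can force one client into $Z$, regardless of costs. He can do so in at most $|Q|$ rounds. If $B=\Attr_I(Z)$, the arena $G-B$ has the states outside $B$ and those of their actions that have no successor in $B$.

A set $U$ is a \emph{trap} if every action of every state of $U$ has a successor in $U$. The arena $G|U$ keeps all these actions, but only their successors in $U$. The complement of $\Attr_O(Z)$ is a trap, and a trap of $G|U$ is a trap of $G$.

\paragraph{Normal arenas --}
A state is \emph{cold} if it has a free action. An arena is \emph{normal} if all successors of free actions are cold. In a normal arena, a client in a cold state can do without the resource forever. We obtain a normal arena $\hat G$ from $G$ by repeating the following step: choose a free action with a successor that is not cold, and declare it costly.

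\subsection{Congested arenas}

An arena is \emph{congested} if there is an integer $c\ge1$ with the following property. For all $n\ge0$, all $k\ge1$ and all initial positions of $n$ clients, Player~$I$ has a strategy under which every play satisfies:
\begin{quote}
if all paths are correct and the load is eventually always below $k$, then the total is at most $ck-n/c$.
\end{quote}
Any larger $c$ then works too. The empty arena is congested. A trap $U$ is called congested if $G|U$ is.

\begin{lemma}\label{lem:cong}
An arena $G$ is congested in each of the following cases.
\begin{enumerate}
\item $\hat G$ is congested.
\item $U$ is a congested trap and $G-\Attr_I(U)$ is congested.
\item The least priority is odd, $F$ is the set of its states, and $G-\Attr_I(F)$ is congested.
\end{enumerate}
\end{lemma}

\begin{proof}
1. It suffices to treat one normalization step. Suppose that it turns $G$ into a congested arena $G'$, with constant $c$, by making costly an action $a$ with a non-cold successor $q$. Player~$I$ follows his strategy for $G'$ with parameter $2k$. Whenever at least $k$ clients play $a$ together, he sends them to $q$ and restarts the strategy. The next round then has load at least $k$ in $G$. If the load in $G$ is eventually below $k$, there are finitely many restarts and the load in $G'$ is eventually below $2k$. So the constant $2c$ works.

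2. Let $B=\Attr_I(U)$. Player~$I$ moves every client into $B$ as soon as its action allows it, leads it to $U$ and keeps it there. On the clients in $U$ and on those outside $B$, he follows the two given strategies separately. He restarts them whenever one of the two groups changes. Eventually the groups are fixed and contain all clients. The total is at most the sum of the totals of the groups, so the sum of the two constants works.

3. Let $B=\Attr_I(F)$. Player~$I$ follows his strategy for $G-B$. Whenever some client is in $B$, or plays an action with a successor in $B$, he interrupts the strategy, leads one such client through $F$ and starts again. If there are infinitely many interruptions, some client visits $F$ infinitely often and its path is not correct. Otherwise a suffix of the play follows the strategy for $G-B$.
\qed\end{proof}

The basic congested traps come from one-dimensional mean-payoff games. A non-empty trap $U$ is \emph{losing} if there are a memoryless strategy $\tau$ of Player~$I$ in $G|U$ and a vector $\lambda\in\mathbb R_{\ge0}^m$ such that $\lambda\cdot w(C)<0$ for every free simple cycle $C$ allowed by $\tau$. Here a cycle is \emph{free} if all its actions are.

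\begin{lemma}\label{lem:losing}
\begin{enumerate}
\item A losing trap is congested.
\item If $G$ has no losing trap, then for every $\lambda\ge0$ Player~$O$ has a memoryless strategy $\sigma_\lambda$ on $Q$ that allows only free cycles $C$ with $\lambda\cdot w(C)\ge0$.
\item One can find a losing trap, if there is one, in time polynomial in the size of $G$ and in $(2m|Q|W)^{m^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\lambda$, fix an integer $N>|Q|\max_q|\lambda\cdot w(q)|$. Give an action of $q$ the weight $\lambda\cdot w(q)$ if it is free, and $\lambda\cdot w(q)-N$ if it is costly. A simple cycle $C$ is then negative iff it is not free or $\lambda\cdot w(C)<0$. If the region of Player~$I$ in this mean-payoff game is non-empty, it is a losing trap. Otherwise we obtain $\sigma_\lambda$, and no trap is losing with this $\lambda$. This proves~2.

For~1, there is $\gamma>0$ such that all cycles allowed by $\tau$ have mean at most $-\gamma$ for the new weights. Let Player~$I$ use $\tau$ for every client. Consider a play with correct paths, load eventually below $k$ and total $L$. Summing the new weights over the clients gives $\lambda_1L\le Nk-\gamma n$. If $\lambda_1>0$, this is a bound of the required form. If $\lambda_1=0$, then $n\le Nk/\gamma$, and so $L\le Wn\le(W+1)Nk/\gamma-n$.

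For~3, let $U,\tau$ be losing. The constraints $\lambda\ge0$ and $\lambda\cdot w(C)\le-1$, for the free simple cycles $C$ allowed by $\tau$, define a non-empty polyhedron with a vertex. By Cramer's rule, a positive multiple of this vertex is an integer vector with entries at most $m!\,(|Q|W)^m$. It suffices to solve the mean-payoff game for each such vector.
\qed\end{proof}

\subsection{Leases and plans}

\paragraph{Requests --}
We now consider a single client whose controller has to ask for the resource. In each round, before choosing an action, Player~$O$ may make one \emph{request}. A request is either a \emph{claim}, which is always accepted, or a \emph{bid}, which Player~$I$ accepts or rejects at once. A bid carries a label, and each strategy uses finitely many labels. Claims are only an intermediate device, and the final controller makes none.

A \emph{run} is a path together with its requests and their answers. It is \emph{$R$-fair} if, for each label, no $R+1$ successive bids with this label are all rejected. Every segment of an $R$-fair run is $R$-fair. An accepted request in round $t$ opens a \emph{lease of length $D$}, consisting of the rounds $t,\dots,t+D-1$.

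A \emph{plan on $X\subseteq Q$ with lease length $D$} is a strategy that can be started in any state of $X$, never leaves $X$, and has the following properties.
\begin{enumerate}
\item[(P1)] Every costly action is played in the first $D$ rounds or during a lease of length $D$.
\item[(P2)] There is $J$ such that every run contains at most $J$ claims.
\item[(P3)] For all $R$, every infinite $R$-fair run satisfies the parity condition.
\item[(P4)] For all $R$ and $\epsilon>0$, there is $C$ such that every $R$-fair run of $t$ rounds has weight at least $-\epsilon t-C$ in all $m$ dimensions.
\end{enumerate}
A plan \emph{for} an arena is a plan on all its states.

\paragraph{Removing claims --}
Let $G$ be normal, and suppose that Player~$O$ can force a visit to a cold state from everywhere. Fix a memoryless \emph{cooling strategy} $\kappa$ that plays a free action in each cold state, and an attractor strategy towards the cold states elsewhere.

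A strategy is \emph{$D$-tame} if it makes no claim, and each of its costly actions is prescribed by $\kappa$ or is played during a lease of length $D$. Running $D$-tame strategies one after another gives a $D$-tame strategy.

\begin{lemma}\label{lem:tame}
Under a $D$-tame strategy, every costly action is played during a lease of length $D+|Q|$, except possibly in the first $|Q|$ rounds of a run that starts in a non-cold state.
\end{lemma}

\begin{proof}
Consider a costly action prescribed by $\kappa$ in round $t$. Let $t'$ be least such that the actions in rounds $t',\dots,t$ are all costly and prescribed by $\kappa$. These rounds begin in non-cold states, so $t-t'<|Q|$. If $t'$ is the first round, we are in the exceptional case. Otherwise the action in round $t'-1$ is costly, by normality. It is not prescribed by $\kappa$, so it is played during a lease of length $D$.
\qed\end{proof}

Let $\pi$ satisfy (P1) and (P2). We define a strategy $\pi^*$ with new labels $0,\dots,J$, which proceeds by \emph{attempts}. In the first round of an attempt, it bids with label $0$ and plays $\kappa$. If this bid is accepted, it starts $\pi$ in the next round, and replaces the $j$-th claim of $\pi$ by a bid with label $j$. When a bid with a new label is rejected, the attempt \emph{fails}: $\kappa$ is played in that round, and a new attempt begins in the next. If $\pi$ is a strategy in $G|Y$ for a trap $Y$, the same definition and the next lemma apply as long as the client stays in $Y$.

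\begin{lemma}\label{lem:retry}
The strategy $\pi^*$ is $(D+1)$-tame. An $R$-fair run of $\pi^*$ is a concatenation of at most $(R+1)^{J+1}$ runs of $\pi$, all $R$-fair, and at most $2(R+1)^{J+1}$ other rounds.
\end{lemma}

\begin{proof}
Tameness follows from (P1). Suppose that the first $(R+1)^{J+1}$ attempts all fail. By fairness, bid $0$ is accepted in at least $(R+1)^J$ of them. Each of these goes on to bid with label $1$, since it fails later. By induction, bid $j$ is accepted in at least $(R+1)^{J-j}$ of them. But an attempt in which bid $J$ is accepted cannot fail.
\qed\end{proof}

\paragraph{Even priorities --}
The next lemma is the main construction of plans.

\begin{lemma}\label{lem:even}
Let $G$ be normal and have no losing trap. Let $e$ be even and at most every priority of $G$, let $F$ be the set of states of priority $e$, and let $Y=Q\setminus\Attr_O(F)$. If $G|Y$ has a plan $\pi$ with lease length $D$, then $G$ has a plan with lease length $D+2|Q|+2$.
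\end{lemma}

\begin{proof}
We use the strategies $\sigma_\lambda$ of Lemma~\ref{lem:losing}. They allow only free cycles, so they play at most $|Q|$ costly actions. In particular, a cooling strategy $\kappa$ exists. If $\sigma_\lambda$ makes a claim before each costly action, it satisfies (P1) and (P2) with $D=1$ and $J=|Q|$. So $\sigma_\lambda^*$ is defined and $2$-tame. We use the same labels for all $\lambda$.

Let $\|\cdot\|$ be the Euclidean norm. A path allowed by $\sigma_\lambda$ decomposes into cycles and a simple path. By Lemma~\ref{lem:retry}, there is therefore a constant $C_R$, independent of $\lambda$, such that the weight $v$ of any finite $R$-fair run of $\sigma^*_\lambda$ satisfies $\lambda\cdot v\ge-C_R\|\lambda\|$.

We first build a $2$-tame strategy $\beta$ that satisfies (P4). It plays blocks of $1,2,3,\dots$ rounds. Let $S_j$ be the weight accumulated before block $j$, and let $\lambda^j=\max(-S_j,0)$. In block $j$, the strategy $\beta$ starts $\sigma^*_{\lambda^j}$ afresh. If $v_j$ is the weight of this block, then $0\le\lambda^{j+1}\le\max(\lambda^j-v_j,0)$. On an $R$-fair run we get
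\[
\|\lambda^{j+1}\|^2\le\|\lambda^j-v_j\|^2\le\|\lambda^j\|^2+2C_R\|\lambda^j\|+\|v_j\|^2 .
\]
Trivially $\|\lambda^j\|=O(j^2)$ and $\|v_j\|=O(j)$, so summing gives $\|\lambda^j\|^2=O(j^3)$. Block $j$ begins after $j(j-1)/2$ rounds. Hence the weight after $t$ rounds is at least $-O(t^{3/4})$ in every dimension, with a constant that depends only on $G$ and $R$. This proves (P4) for $\beta$.

The plan for $G$ proceeds in stages $j=1,2,\dots$. Each stage has three parts, which use disjoint sets of labels, the same in every stage.
\begin{enumerate}
\item As long as the client is in $Y$, follow $\pi^*$, started afresh.
\item When the client is in $\Attr_O(F)$, make a bid with a fixed label. If it is accepted, lead the client to $F$. In either case, then play $\kappa$ for one round.
\item Follow $\beta$, started afresh, for $j$ rounds.
\end{enumerate}
This strategy is $(D+|Q|+2)$-tame. This gives (P2), and (P1) by Lemma~\ref{lem:tame}.

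Consider an infinite $R$-fair run. If it stays in some part~1 forever, it ends with an $R$-fair run of $\pi$ by Lemma~\ref{lem:retry}. Otherwise the bid of part~2 is made infinitely often, so it is accepted infinitely often and $F$ is visited infinitely often. This proves (P3).

Finally, fix $R$ and $\epsilon$. By Lemma~\ref{lem:retry} and (P4) for $\pi$ and $\beta$, there is $C$ such that the first $t'$ rounds of any stage have weight at least $-\epsilon t'-C$. At most $\sqrt{2t}+1$ stages meet the first $t$ rounds of the run. These rounds therefore have weight at least $-\epsilon t-C(\sqrt{2t}+1)$, which is at least $-2\epsilon t-C'$ for a suitable $C'$. This proves (P4).
\qed\end{proof}

\subsection{Recursive algorithm}

\begin{proposition}\label{prop:rec}
Given an arena $G$, one can compute a plan for $G$ with lease length $O(d|Q|)$, or a non-empty congested trap. The time is polynomial in the size of $G$, in $(2|Q|)^d$ and in $(2m|Q|W)^{m^2}$.
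\end{proposition}

\begin{proof}
We define two procedures. \textsf{Solve} is the one in the statement. \textsf{Find} either returns a plan on a non-empty set, or correctly reports that the arena is congested. Both are trivial on the empty arena. We proceed by induction on $d$.

\emph{Procedure \textsf{Find}.} Let $e$ be the least priority of $G$, and let $F$ be the set of its states. If $e$ is odd, call \textsf{Find} on $G-\Attr_I(F)$, which has fewer priorities. A plan found there is also a plan in $G$. If that arena is congested, so is $G$ by Lemma~\ref{lem:cong}.3.

If $e$ is even, set $H=G$ and repeat the following steps.
\begin{enumerate}
\item Replace $H$ by $\hat H$. If $H$ is empty, report that $G$ is congested.
\item Let $Y$ be the complement in $H$ of the attractor of Player~$O$ to priority $e$. Search for a losing trap of $H$, and call \textsf{Solve} on $H|Y$, which has fewer priorities.
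\item If either returns a trap $U$, then $U$ is a non-empty congested trap of $H$. Replace $H$ by $H-\Attr_I(U)$.
\item Otherwise return the plan for $H$ given by Lemma~\ref{lem:even}.
\end{enumerate}
The report in step~1 is correct: by items 1 and 2 of Lemma~\ref{lem:cong}, applied backwards, all earlier values of $H$ are congested. The plan in step~4 is a plan in $G$, because each action of $H$ has the same successors as in $G$, and is free in $G$ if it is free in $H$.

\emph{Procedure \textsf{Solve}.} Call \textsf{Find}. If $G$ is congested, return the trap $Q$. Otherwise we have a plan $\pi$ on some $X\ne\emptyset$. Let $A=\Attr_O(X)$, and call \textsf{Solve} on $G|(Q\setminus A)$, which has fewer states. If it returns a congested trap, return this trap. If it returns a plan $\pi'$, return the following strategy. Follow $\pi'$ until the client is in $A$. Then make a claim, lead the client to $X$ in at least one and at most $|Q|$ rounds, and start $\pi$.

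A run of this strategy consists of a run of $\pi'$, at most $|Q|+1$ other rounds, and a run of $\pi$, so (P2)--(P4) hold. If $\pi$ and $\pi'$ have lease lengths $D$ and $D'$, then (P1) holds with $\max(D',D+|Q|)$.

Thus each priority adds $O(|Q|)$ to the lease length. Unfolded, \textsf{Solve} makes at most $|Q|$ calls to \textsf{Find}. Each of them makes at most $|Q|$ searches for a losing trap and at most $|Q|$ calls with fewer priorities. The time bound follows from Lemma~\ref{lem:losing}.
\qed\end{proof}

\subsection{Solution to the boundedness problem}

Congestion only concerns the load in the long run, and a plan may still use claims. It remains to enforce the bound on the load in every round.

\begin{proof}[of Theorem~\ref{thm:main}]
Let $G_0=G_\Spec$, with state set $Q$. Given $G_i$, apply Proposition~\ref{prop:rec} to $\hat G_i$. If it returns a congested trap $U_i$, let $B_i=\Attr_I(U_i)$ in $G_i$ and $G_{i+1}=G_i-B_i$. After $\ell\le|Q|$ steps we obtain a plan $\pi$ for the normal arena $G^*=\hat G_\ell$, which may be empty. We show that (a) holds if $q_0$ is a cold state of $G^*$, and that (b) holds otherwise.

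\smallskip\noindent\emph{Case 1: $q_0$ is a cold state of $G^*$.}
If all bids are rejected, $\pi$ plays finitely many costly actions. So $G^*$ has a cooling strategy, and $\pi^*$ is defined. This is the local controller, and every client runs its own copy.

The queue is a list of all pairs consisting of a client and a label. In each round, among the bids made, it accepts the one whose pair comes first in the list and moves this pair to the end. It rejects the others. A pair advances whenever its bid is rejected, and moves back only when its bid is accepted. So the run of each client is $R$-fair, where $R$ is the length of the list.

By Lemma~\ref{lem:retry}, each run ends with an infinite $R$-fair run of $\pi$. By (P3) and (P4), each client satisfies $\phi$ and all thresholds. By Lemma~\ref{lem:tame}, a client is granted only during one of its own leases of length $k_0$, where $k_0=O(d|Q|)$ can be chosen independently of $w$ and $\nu$. At most one lease opens per round, so the load is at most $k_0$.

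\smallskip\noindent\emph{Case 2: $q_0$ is not a cold state of $G^*$.}
Fix an $(n,k)$-arbiter under which all paths are correct. Let $c_0$ be a constant that works for all the traps $U_i$. Put $h=|Q|+1$ and $M=2c_0(W+1)h^2$. We say that the states of $B_i$ have \emph{level} $i$.

Suppose that a client in a state of $G_i$, with $i\le\ell$, plays an action that is not a free action of $\hat G_i$. Then Player~$I$ can \emph{chase} it: he can ensure that, within $h$ rounds including this one, the client is granted or reaches a level below $i$. This is immediate if the action is costly in $G_\Spec$ or is not an action of $G_i$. Otherwise the normalization of $G_i$ made it costly because of a successor that was already not cold. Player~$I$ moves there and repeats the argument. The states that he chooses ceased to be cold at strictly decreasing times, so they are distinct. The chase of a client stops at the first of the two events. If the client is granted, it is \emph{discarded} and is moved arbitrarily from then on.

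Player~$I$ plays as follows. If $q_0$ is a state of $G_\ell$, he chases all clients from the first round on. Every client that is neither being chased nor discarded will have a level $i$. If its action has a successor of lower level, he moves it there. Otherwise he leads it to $U_i$ and keeps it there. Such clients in $U_i$ form \emph{group} $i$. On this group he follows his strategy for $\hat G_i|U_i$ with parameter $Mk$, restarted whenever the group changes. There is one exception: if at least $Mk$ members of the group play costly actions of $\hat G_i$ in the same round, he chases all of these members.

A chase discards a client or lowers its level. So each client is chased at most $h$ times, and the groups change finitely often. Every chase except the initial one involves at least $Mk$ clients, so there are at most $1+hn/(Mk)$ chases. Each lasts at most $h$ rounds, and therefore discards at most $hk$ clients. The number $\Delta$ of discarded clients thus satisfies
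\[
\Delta\le hk+\frac{h^2n}{M}=hk+\frac{n}{2c_0(W+1)} .
\]
Eventually all other clients belong to fixed groups, and the load of group $i$ in $\hat G_i$ stays below $Mk$. Hence the total of the play is at most
\[
\ell c_0Mk-\frac{n-\Delta}{c_0}+W\Delta\ \le\ \bigl(\ell c_0M+(W+1)h\bigr)\,k-\frac n{2c_0} .
\]
This is the inequality in~(b). If the arbiter realizes $\Spec$, the left-hand side of that inequality is at least $\nu_1n$, so $k\ge n/c^2$. In particular, (a) and (b) exclude each other.

\smallskip\noindent\emph{Complexity.}
In $G_\Spec$, the number of states is at most doubly exponential in the size of $\Spec$, while $d$ and $W$ are at most exponential. By Proposition~\ref{prop:rec}, we compute $G^*$ in doubly exponential time. For hardness, take no weights and a formula $\phi$ in which $g$ does not occur. Then $k(n)$ is bounded iff $\phi$ is realizable.
\qed\end{proof}

By Theorems~\ref{thm:undec} and~\ref{thm:main}, we can decide whether $\sup_nk(n)$ is finite and then bound it, but we cannot compute it. The first item of Theorem~\ref{thm:undec} uses a co-B\"uchi condition. With B\"uchi conditions, as in the first formula of Example~\ref{ex}, the difficulty disappears.

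\begin{corollary}
Suppose that $\Spec$ has no weights and that $\phi$ is equivalent to a deterministic B\"uchi automaton. Then either $k(n)=1$ for all $n$, or $k(n)=\Omega(n)$. For such specifications the mutual exclusion problem is in 2ExpTime.
\end{corollary}

\begin{proof}
Suppose that $k(n)$ is bounded, and apply the previous proof to the arena built from the B\"uchi automaton. Then $q_0$ is cold in $G^*$. Since $G^*$ has a plan, Player~$O$ can force a client from any of its states to an accepting state and then to a cold state, without leaving $G^*$. He does so for one client at a time, in cyclic order, spending at least one round on each. The other clients play free actions of $G^*$ and stay in cold states. So $k(n)=1$, and the two decision problems coincide.
\qed\end{proof}

\section{Pareto curve and optimal values}\label{sec:pareto}

\paragraph{Thresholds that scale --}
For given $\phi$ and $w$, let $V$ be the set of $\nu\in\mathbb Q^m$ for which $k(n)$ is bounded. It is downward closed, and its upper boundary is the Pareto curve for large populations. If $g$ does not occur in $\phi$ and its literals have weight $0$, then $V$ is the ordinary set of realizable thresholds, whose boundary is explored by hand in~\cite{BBFR}.

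\begin{theorem}\label{thm:pareto}
The set $V$ is defined by a Boolean combination of linear inequalities with rational coefficients, which can be computed in doubly exponential time.
\end{theorem}

\begin{proof}
Consider $G_\Spec$ before $\nu$ is subtracted from the weights. The mean weights of its simple cycles lie in the set $Z$ of vectors $v/j$, where $1\le j\le|Q|$ and $v$ has integer entries of absolute value at most $|Q|W$.

The decision procedure of Section~\ref{sec:main} depends on $\nu$ only through its searches for losing traps, and it is correct whichever losing trap a search returns. By the separating hyperplane theorem, a trap with a strategy $\tau$ is losing for $\nu$ iff no convex combination of the means of its free simple cycles is at least $\nu$. By Carath\'eodory's theorem, combinations of $m+1$ means suffice. So the answer depends only on which of the polyhedra
\[
\mathrm{conv}(z_0,\dots,z_m)-\mathbb R^m_{\ge0},\qquad z_0,\dots,z_m\in Z,
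\]
contain $\nu$.

These polyhedra have $(2|Q|W)^{O(m^2)}$ facets in all. The corresponding hyperplanes cut $\mathbb R^m$ into $(2|Q|W)^{O(m^3)}$ cells of all dimensions. By linear programming we enumerate the cells, and find in each a rational point whose bit size is polynomial in $m$ and $\log(|Q|W)$. We run the decision procedure on each point. The rescaled weights are at most doubly exponential, so by Proposition~\ref{prop:rec} the whole computation takes doubly exponential time.
\qed\end{proof}

\paragraph{A global objective --}
The arbiter benchmark of~\cite{BBFR} imposes one threshold on each client and optimizes a weight summed over all clients. Accordingly, fix $\nu_2,\dots,\nu_m$ and consider the $(n,k)$-arbiters that ensure $\phi$ and these thresholds for each client. Let $v(n,k)$ be the supremum of the mean-payoffs that they can guarantee for the sum of the first weights of all clients, with $\sup\emptyset=-\infty$. Let
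\[
\nu^*=\sup\{\nu_1\mid(\nu_1,\dots,\nu_m)\in V\}.
\]

\begin{corollary}
The value $\nu^*$ is rational or $-\infty$, and is computable in doubly exponential time. If $k_n\ge k_0$ and $k_n/n\to0$, then $v(n,k_n)/n\to\nu^*$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:pareto}. For rational $\nu_1<\nu^*$, item~(a) of Theorem~\ref{thm:main} gives $v(n,k_n)\ge\nu_1n$ for all $n$. For rational $\nu_1>\nu^*$, item~(b) gives $v(n,k_n)\le\nu_1n$ for all large $n$.
\qed\end{proof}

In this range, neither central control nor unequal treatment of the clients improves the limiting payoff per client.

Our results leave three questions open. In the linear case, we do not know whether $\lim_nk(n)/n$ is computable for all \LTL{} specifications. We also do not know whether the dichotomy holds for finite-memory arbiters in the presence of weights, or when the guarantees of one client may depend on assumptions about the others.

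\end{document}
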